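# Discriminative Optimization: Convergence on Unseen Instances with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Optimization (DO) estimates a parameter in $\mathbb R^p$ by repeatedly applying learned linear maps to $f$ features of the current estimate. The convergence theorem of Vongkulbhisal, De la Torre and Costeira has two limitations: *(i)* it controls the total error rather than the error of each problem instance, and *(ii)* it covers only the instances used for training. This paper removes both under the same hypothesis, which allows discontinuous and unbounded features. We give training rules under which the error contracts at every iteration on every training instance. The same holds on an unseen instance, except with probability $O(f\min\{p,\kappa/\theta\}/N)$. Here $N$ is the number of training instances, $\kappa$ is a condition number, and $\theta$ is the fraction of the ideal contraction rate that is given up. A lower bound matches this in all five quantities. Well-conditioned problems therefore need a number of instances of order $f$, although a map has $pf$ entries. We also give a stagewise algorithm within logarithmic factors of this bound, and show that the original least-squares rule can fail on almost every unseen instance for every $N\ge2$.

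**Index Terms.** Learning to optimize, iterative methods, sample complexity, leave-one-out analysis.

## 1 Introduction

Many estimation problems come with solved examples but without a reliable cost function. Discriminative Optimization (DO) [1] uses the examples to learn a sequence of update maps (SUM), each of which turns features of the current estimate into a step. The main theorem of [1] assumes that some unknown map makes the features strongly monotone at each solution, with bounded growth. It concludes that stagewise least squares drives the total training error to zero. Two issues remain, and both are noted in [1]: *(i)* the theorem does not make each instance improve at each step, and *(ii)* convergence on test data is left open.

The second issue cannot be resolved by analyzing the same rule more carefully. Consider a family with one parameter and two features, in which the first feature always points along the error. The first learned map depends on the whole training set, so the second stage evaluates the features at points that encode this set. Prop. 1 chooses the second feature so that least squares then reaches zero training error, while almost every unseen instance stops at a wrong point.

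We therefore keep the update rule and the hypothesis of [1], and change how the regression is weighted. This brings three benefits. First, each instance converges at the rate that [1] proves for the total error. Second, the guarantee extends to an unseen instance for all iterations at once, with a failure probability that does not depend on the number of iterations or on the size of the features. Third, the number of training instances is optimal up to a constant factor, and it can be far below the number of learned coefficients.

The main tool is a convex program that fits a map together with an ellipsoid of maps that are almost as good. We show that few instances, when deleted, can move the solution out of this ellipsoid (Thm. 1). We then prove matching lower bounds (Thm. 2) and give a version that sees the features only along the training trajectories (Thm. 3).

## 2 Related Works

### 2.1 Learned update directions

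DO [1], [2] builds on cascaded pose regression [3] and the supervised descent method [4]. The convergence results in these works concern the training set or a single ideal map.

Guarantees on unseen problems have been obtained for learned optimizers that have a cost function. Fahy et al. [5] train greedily and prove convergence on unseen smooth functions by regularizing toward gradient descent. In DO no such safe method is known to the learner. Sambharya and Stellato [6] and Häusner et al. [7] give PAC-Bayes bounds for a fixed number of iterations. Sucker and Ochs [8] bound the probability of convergence to a critical point in terms of an empirical frequency and a divergence from a prior. The bounds below are a priori, and they use neither a cost function nor smoothness.

### 2.2 Generalization of convex programs

A convex program with $d$ variables and $N$ random constraints violates a new constraint with probability at most $d/(N+1)$ [9]. Part (a) of our Thm. 1 applies this scenario approach. Fatemi et al. [10] apply it to inverse optimization and show that the number of variables is the right complexity there.

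Margin arguments can give bounds below the number of variables [11], [12]. They depend on norms of the features and of the parameter, which the hypothesis of [1] does not control. Coresets of size independent of the output dimension are known for enclosing balls [13], which correspond to one constant feature, and for multiple-response $\ell_q$ regression with finite $q$ [14]. Those results select rows from a known data set. To our knowledge the norm-free bound in Thm. 1(b), which improves on the parameter count, is new, as are the bounds that match it.

Several ingredients are borrowed. The log-determinant objective and its optimality conditions follow John [15]. Storing only failed examples is the usual passage from mistake bounds to compression [16], and determinant potentials are familiar from the second-order perceptron [17]. The centroid variant is the classical cutting-plane method based on [18]. The lower bounds use the unseen-coordinate argument of [19]. Prop. 1 is an instance of overfitting through adaptive reuse of data [20].

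## 3 Training DO for Unseen Instances

This section recalls DO and describes the training rules.

### 3.1 Motivation from least-squares training

An *instance* is a triple $z=(x_0,x_*,h)$. It consists of an initial point and a solution in $\mathbb R^p$, and a feature function $h:\mathbb R^p\to\mathbb R^f$. A SUM $D_1,D_2,\dots\in\mathbb R^{p\times f}$ generates

$$x_{t+1}=x_t-D_{t+1}h(x_t). \tag{1}$$

Write $e(x)=x-x_*$ and $e_t=e(x_t)$. Vector norms are Euclidean. Given training instances $z_1,\dots,z_N$, the rule analyzed in [1] is

$$D_{t+1}\in\arg\min_D\sum_{i=1}^N\big\|e_t^{(i)}-Dh^{(i)}(x_t^{(i)})\big\|^2. \tag{2}$$

This rule may sacrifice one instance to help another. To prevent that, we measure each step relative to the current error. Fix a tolerance $\eta\ge0$, and for each instance put

$$\omega(x)=\max\{\|e(x)\|,\eta\},\qquad \Omega=\{x:\|e(x)\|\le\omega(x_0)\}. \tag{3}$$

The *pair at $x$* is $(y,u)=(e(x),h(x))/\omega(x)$, read as $(0,0)$ when $\omega(x)=0$. If $\omega(x)>0$, a step from $x$ with the map $D$ ends at distance $\|y-Du\|\,\omega(x)$ from the solution. We want this factor to be below one for all pairs.

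### 3.2 Training framework

#### 3.2.1 Learning a map

**Rule A** maximizes $s\in[0,1]$ over $(D,s)$ subject to

$$e^\top Dh\ge s\|e\|^2,\qquad \|Dh\|^2\le s\,\omega^2,\qquad \|e-Dh\|^2\le(1-s)\,\omega^2 \tag{4}$$

at every $x\in\Omega$ of every training instance. Among the maximizers it returns the one with the least $\|D\|_F$.

The second rule is built on the following convex program, which we call *ellipsoidal regression*. Given a compact set $Z\subset\mathbb R^p\times\mathbb R^n$ and numbers $k>0$, $\lambda\ge0$, solve

$$\begin{aligned}\underset{D,\ Q\succ0,\ s>0}{\text{minimize}}\quad&F=-\log\det Q-k\log s+\lambda\big(\|D\|_F^2+\operatorname{tr}Q\big)\\ \text{subject to}\quad&\|y-Du\|^2+u^\top Qu+s\le1\quad\text{for all }(y,u)\in Z.\end{aligned} \tag{5}$$

Lemma 3 shows that the optimal $D$ is a weighted least-squares fit, so (5) is a reweighting of (2). The matrix $Q$ describes an ellipsoid of good maps around $D$. Indeed, let $(D,Q,s)$ be feasible, let $D'$ be any map, and put $\delta=\|(D'-D)Q^{-1/2}\|_F$. By Cauchy–Schwarz, every $(y,u)\in Z$ satisfies

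$$\|y-D'u\|^2\le\big(\|y-Du\|+\delta\sqrt{u^\top Qu}\big)^2\le(1+\delta^2)(1-s)\le1-s+\delta^2. \tag{6}$$

Since $h$ may be unbounded, we first discard useless feature directions. For an instance $z$, define the subspaces

$$\mathcal B(z)=\{a\in\mathbb R^f:\ |a^\top h|\le C\omega\text{ on }\Omega\text{ for some }C\},\qquad \mathcal B_0(z)=\{a\in\mathbb R^f:\ a^\top h=0\text{ on }\Omega\}.$$

Let $\mathcal B$ and $\mathcal B_0$ be their intersections over the training set. Let the rows of $P\in\mathbb R^{n\times f}$ be an orthonormal basis of $\mathcal B\cap\mathcal B_0^\perp$, chosen as a function of that subspace. Empty matrices are allowed when $n=0$. Let $Z(z_i)$ be the closure of the set of pairs of $z_i$ over $\Omega$, formed with $Ph$ in place of $h$.

**Rule B**, with parameter $\theta\in(0,1)$, solves (5) with $Z=\bigcup_iZ(z_i)$, $k=2f/\theta$ and $\lambda=0$. It returns the map $DP$.

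#### 3.2.2 Learning a SUM from trajectories

Rules A and B use the training features on all of $\Omega$. Alg. 1 instead evaluates each feature function once per stage, as (2) does. It refits the map only when a proposed step is too weak.

> **Algorithm 1: Stagewise training**
>
> **Input:** $z_1,\dots,z_N$, a horizon $T\le\infty$, and $\lambda>0$.
>
> 1. Set $Z:=\{(0,0)\}$. Solve (5) with $n=f$ and $k=4f$ to obtain $(D,Q,s)$.
> 2. For each integer $0\le t<T$:
>    - Compute the pair $(y^{(i)},u^{(i)})$ at $x^{(i)}_t$ for each $i$.
>    - While $\|y^{(i)}-Du^{(i)}\|^2>1-s/2$ for some $i$, add the pair with the least such $i$ to $Z$ and solve (5) again.
>    - Set $D_{t+1}:=D$ and update every training instance by (1).

The *centroid variant* is given the number $\kappa$ defined in (8) below, and fixes $s=1/\kappa$. Instead of solving (5), it takes $D$ to be the centroid of

$$\big\{D:\ \|D\|_F^2\le f/\lambda,\quad \|y-Du\|^2\le1-s/2\ \text{ for all }(y,u)\in Z\big\}.$$

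In every case a new instance is solved by running (1), which does not use $x_*$.

## 4 Theoretical Analysis

We now study the error on unseen instances, the number of instances required, and the relation to least squares. The training instances and the unseen instance are independent draws from a distribution $\mathcal P$. Probabilities are over all $N+1$ draws. We assume that the events considered are measurable, which is automatic for discrete $\mathcal P$.

### 4.1 Convergence of test error

**Assumption 1** (Strong monotonicity and growth). *There are a map $\hat D\in\mathbb R^{p\times f}$ and constants $m>0$, $M\ge m^2$, $H\ge0$ such that almost every instance satisfies*

$$e(x)^\top\hat Dh(x)\ge m\|e(x)\|^2,\qquad\|\hat Dh(x)\|^2\le H+M\|e(x)\|^2\qquad(x\in\Omega). \tag{7}$$

This is the convergence hypothesis of [1, Thm. 1], except that [1] imposes (7) on all of $\mathbb R^p$, which forces $M\ge m^2$. There it is shown that (2) makes $E_t=\sum_i\|e_t^{(i)}\|^2$ tend to zero, and that $E_t\le(1-m^2/M)^tE_0$ when $H=0$.

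If $H>0$ we take any $\eta>0$. If $H=0$ we also allow $\eta=0$, and read $H/\eta^2$ as zero. Define

$$\kappa=\frac{M+H/\eta^2}{m^2},\qquad \bar D=\frac{\hat D}{m\kappa}. \tag{8}$$

**Definition 1** (Contractive map). *For $0<\gamma\le1$, a map $D$ is $\gamma$-contractive on an instance if*

$$\|e(x)-Dh(x)\|^2\le(1-\gamma)\,\omega(x)^2\qquad(x\in\Omega). \tag{9}$$

If such a map is used at every step, the iterates stay in $\Omega$. The error strictly decreases as long as it exceeds $\eta$, and

$$\|e_t\|^2\le\max\{(1-\gamma)^t\|e_0\|^2,\ \eta^2\}\qquad\text{for all }t\ge0. \tag{10}$$

The ideal map $\bar D$ is $1/\kappa$-contractive (Lemma 1). Our main result says that this performance can be learned.

**Theorem 1 (Convergence on each training instance and on unseen instances).** *Suppose that Assumption 1 holds.*

*(a) Let $(D,s)$ be the output of Rule A. Then $D$ is $1/\kappa$-contractive, and the SUM $D_t=D/(1+st)$ satisfies*

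$$\|e_t\|^2\le\frac{\kappa+1}{\kappa+1+t}\,\omega(x_0)^2\qquad\text{for all }t\ge0. \tag{11}$$

*Both statements hold on every training instance. They hold on the unseen instance except with probability at most*

$$\frac{pf+1}{N+1}.$$

*(b) For each $\theta\in(0,1)$, the output of Rule B is $(1-\theta)/\kappa$-contractive on every training instance. The same holds on the unseen instance except with probability at most*

$$\frac{20f\kappa}{\theta\,(N+1)}.$$

The proof is in Appendix A.2. When $H=\eta=0$, part (a) gives each instance the factor $(1-m^2/M)^t$ that [1] obtains for the total training error. When $H>0$, inequality (11) gives convergence to the exact solution. The statements about training instances hold for any training set that satisfies (7), random or not.

Like (2), neither rule uses $m$, $M$, $H$ or $\hat D$, and no bound on $h$ or $\hat D$ is assumed. The bound in (b) does not involve $p$, and its proof uses only the existence of a common $1/\kappa$-contractive map. Taking the better of the two rules gives failure probability $O(f\min\{p,\kappa/\theta\}/N)$.

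### 4.2 Optimality of the sample size

**Theorem 2 (Lower bounds).** *Fix $p\ge1$, $f\ge2p$, $N\ge1$ and constants $m,M,H,\eta$ as above. In both parts the procedure may be randomized, and it may know these constants and the complete training instances. The distribution obtained is finitely supported and satisfies (7) on all of $\mathbb R^p$.*

*(a) Let $\kappa\ge2$ and $\theta\in(0,1)$. For every procedure that outputs a SUM there is a distribution under which the unseen instance has*

$$\|e_1\|^2>\Big(1-\frac{1-\theta}{\kappa}\Big)\omega(x_0)^2$$

*with probability at least*

$$\frac14\min\Big\{1,\ \frac{f\min\{p,\kappa/\theta\}}{16N}\Big\}.$$

*(b) Let $M\ge2m^2$ and $\varepsilon>0$, and put $q=\min\{p,\,1+\lfloor H/(32m^2\varepsilon^2)\rfloor\}$. Consider any procedure that computes an estimate $\tilde x$ from the training set and from $x_0$ and the entire function $h$ of the unseen instance. There is a distribution under which $\|\tilde x-x_*\|>\varepsilon$ with probability at least $\frac14\min\{1,fq/(4N)\}$.*

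Thm. 1 and Thm. 2(a) determine the sample complexity. For $f\ge2p$ and $\kappa\ge2$, the least worst-case probability that a learned map fails to be $(1-\theta)/\kappa$-contractive is

$$\Theta\Big(\min\Big\{1,\ \frac{f\min\{p,\kappa/\theta\}}{N}\Big\}\Big),$$

with absolute constants.

Part (b) applies to every solver, iterative or not. Taking $\varepsilon$ small shows that the order $pf/N$ of Rule A is optimal for exact convergence whenever $H>0$ and $M\ge2m^2$. In contrast, when $H=0$, Rule B achieves exact linear convergence with failure probability $O(fM/(m^2N))$. Thus the constant $H$ affects the amount of data needed, as well as the speed of convergence.

### 4.3 Convergence of stagewise training

**Theorem 3 (Training from trajectories).** *Suppose that Assumption 1 holds, that almost every instance satisfies $\|h\|\le U\omega$ on $\Omega$, and that $0<\lambda\le f/\|\bar D\|_F^2$. For every $T\le\infty$, Alg. 1 adds at most*

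$$K=12f\kappa\big[1+4\log(2\kappa)+\log(1+2\kappa U^2/\lambda)\big]$$

*pairs in total. The inequalities*

$$\|e_{t+1}\|^2\le\Big(1-\frac1{3\kappa}\Big)\omega(x_t)^2\qquad(0\le t<T)$$

*hold on every training instance. They hold on the unseen instance except with probability at most $K/(N+1)$. The same is true of the centroid variant, with $K=3pf\log\big(1+8\kappa U\sqrt{f/\lambda}\big)$.*

The same instances are reused at every stage, yet $K$ does not depend on $T$. For normalized features with $\|h\|\le1$, such as the registration and pose features of [1], one can take $\eta>0$ and $U=1/\eta$. The better of the two values of $K$ matches Thm. 2(a), at $\theta=2/3$, up to logarithmic factors.

### 4.4 Relation to least-squares training

Finally, we show that the training rule had to change.

**Proposition 1** (Least squares does not generalize). *There is a distribution with $p=1$ and $f=2$ that satisfies (7) on $\mathbb R$ with $m=1$, $M=4$, $H=0$, and for which the following holds almost surely for every $N\ge2$. Rule (2) reaches zero training error after two stages. On the unseen instance, $D_2h(x_1)=0$ and $x_1\ne x_*$.*

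*Moreover, $\mathbb E\|e_1\|^2$ on the unseen instance is bounded below by a positive constant independent of $N$.*

The solver of [1] keeps applying its last map, so it remains at $x_1$ forever. The example satisfies $\|h(x)\|\le\sqrt5\,\|e(x)\|$. Hence Rules A and B and Alg. 1 all achieve linear convergence on it, with failure probability $O(1/N)$.

## 5 Conclusion and Discussions

Under the convergence hypothesis of [1], DO can be trained so that each instance converges and the guarantee transfers to unseen instances. The number of instances needed for step-by-step contraction has order $f\min\{p,\kappa/\theta\}$ divided by the failure probability. Ellipsoidal regression attains the bound that is independent of $p$, while unweighted least squares can fail completely.

Several questions remain. Rules A and B have infinitely many constraints, and we make no claim about their running time. Alg. 1 avoids this at the price of a bound on the features and a logarithmic factor, and we do not know whether either is necessary. Thm. 2(a) concerns contraction at each step, so for $H=0$ eventual convergence alone might need fewer instances. We have also not extended the first assertion of [1, Thm. 1], which gives strict decrease of the total error under strict monotonicity alone.

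## Appendix A: Proofs for Theoretical Results

Throughout the appendix, $\gamma=1/\kappa\le1$.

### A.1 Preliminary lemmas

**Lemma 1** (The ideal map). *On every instance that satisfies (7), the point $(\bar D,\gamma)$ satisfies (4).*

*Proof.* The first constraint follows from (7). The second follows from $\|\hat Dh\|^2\le m^2\kappa\,\omega^2$. For the third, (7) gives

$$\|e-\bar Dh\|^2\le\big(1-2\gamma+\gamma^2M/m^2\big)\|e\|^2+\gamma^2H/m^2.$$

The coefficient of $\|e\|^2$ is at least $(1-\gamma)^2\ge0$. Since $\|e\|\le\omega$ and $H\le(H/\eta^2)\omega^2$, the right side is at most $(1-2\gamma+\gamma^2\kappa)\omega^2=(1-\gamma)\omega^2$. ∎

Given a list $z_1,\dots,z_{N+1}$, call an index $i$ *bad* if training on the other instances, in their original order, fails to give the stated guarantee on $z_i$.

**Lemma 2** (Leave-one-out). *If an i.i.d. list of $N+1$ instances almost surely has at most $K$ bad indices, then the guarantee fails on an unseen instance with probability at most $K/(N+1)$.*

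*Proof.* For each $i$, the probability that $i$ is bad equals the failure probability. Sum over $i$. ∎

Write $v=(D,Q,s)$, and put

$$g_{y,u}(v)=\|y-Du\|^2+u^\top Qu+s-1,\qquad\psi(\mu)=\mu-1-\log\mu\ge0.$$

**Lemma 3** (Ellipsoidal regression). *Let $Z$ be nonempty and compact, and suppose that some map $G$ satisfies $\|y-Gu\|^2\le1-\gamma$ on $Z$. Suppose also that $\lambda>0$ or that the vectors $u$ in $Z$ span $\mathbb R^n$. Then (5) has a unique solution $v=(D,Q,s)$. There are finitely many pairs $(y_j,u_j)\in Z$ and weights $w_j>0$ with the following properties, where $g_j=g_{y_j,u_j}$ and $W=\sum_jw_j$.*

*(i) We have $g_j(v)=0$, $s=k/W$ and $Q^{-1}=\lambda I+\sum_jw_ju_ju_j^\top$. The map $D$ minimizes $\sum_jw_j\|y_j-\tilde Du_j\|^2+\lambda\|\tilde D\|_F^2$ over $\tilde D$.*

*(ii) We have $\gamma W\le n+k+\lambda\|G\|_F^2$.*

*(iii) Let $v'=(D',Q',s')$ with $Q'\succ0$ and $s'>0$. Put $\delta=\|(D'-D)Q^{-1/2}\|_F$ and $\nu=s'/s$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$. Then*

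$$F(v')-F(v)+\sum_jw_jg_j(v')=\delta^2+\sum_l\psi(\mu_l)+k\psi(\nu). \tag{12}$$

*Proof.* The point $(G,\epsilon I,\gamma/2)$ is feasible for small $\epsilon>0$, and every feasible point has $s\le1$. If $\lambda=0$, the constraints on a spanning set bound $D$ and $Q$. If $\lambda>0$, they are bounded on each sublevel set of $F$. On bounded sets, $F\to\infty$ as $s\to0$ or $\det Q\to0$. Hence a minimizer $v$ exists.

Consider the compact set formed by $\nabla F(v)$ and the gradients of the constraints that are tight at $v$. If its convex hull missed zero, some direction would have negative inner product with all its elements. By compactness of $Z$, a short step in that direction would stay feasible and would lower $F$. So there is a finite convex combination

$$w_0\nabla F(v)+\sum_jw_j\nabla g_j(v)=0$$

with $g_j(v)=0$. Since $\partial g_j/\partial s=1$, we must have $w_0>0$. Divide by $w_0$ and drop zero weights. The $s$, $Q$ and $D$ components of this equation give (i).

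For (ii), the equation $\sum_jw_jg_j(v)=0$ reads

$$W=\sum_jw_j\|y_j-Du_j\|^2+\sum_jw_ju_j^\top Qu_j+sW.$$

By (i), the first term is at most $(1-\gamma)W+\lambda\|G\|_F^2$, the second equals $n-\lambda\operatorname{tr}Q\le n$, and the third equals $k$.

For (iii), use (i) to write $F(v')+\sum_jw_jg_j(v')$ as

$$\Big[\sum_jw_j\|y_j-D'u_j\|^2+\lambda\|D'\|_F^2\Big]+\big[\operatorname{tr}(Q^{-1}Q')-\log\det Q'\big]+\big[ks'/s-k\log s'\big]-W.$$

At $v'=v$ this equals $F(v)$. The three brackets exceed their values at $v$ by $\delta^2$, $\sum_l\psi(\mu_l)$ and $k\psi(\nu)$, respectively. This proves (12).

If $v'$ is another minimizer, the left side of (12) is nonpositive, so $v'=v$. ∎

### A.2 Proof of Thm. 1

**Case 1: Rule A.** The feasible set is closed and convex, and it contains $(\bar D,\gamma)$ by Lemma 1. The constraints depend only on the restriction of $D$ to the span of the training feature values, and the second constraint bounds this restriction. So the maximum is attained, the maximizer of least norm is unique, and $s\ge\gamma$.

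Take any instance on which $(D,s)$ satisfies (4). The third constraint makes $D$ $\gamma$-contractive. To prove (11), put $c=1+1/s$ and $R=\omega(x_0)$. We show by induction that

$$\|e_t\|^2\le\frac{cR^2}{c+t}.$$

This holds at $t=0$. If it holds at $t$, then $x_t\in\Omega$. Put $\ell=c+t\ge2$ and $d=Dh(x_t)/s$, so that $e_{t+1}=e_t-d/\ell$. By (4), $e_t^\top d\ge\|e_t\|^2$ and $\|d\|^2\le cR^2$. Hence

$$\|e_{t+1}\|^2\le\Big(1-\frac2\ell\Big)\frac{cR^2}{\ell}+\frac{cR^2}{\ell^2}=cR^2\,\frac{\ell-1}{\ell^2}\le\frac{cR^2}{\ell+1}.$$

Since $c\le\kappa+1$, inequality (11) follows.

It remains to count bad indices, for which we repeat the argument of [9]. Let $v=(D,s)$ be the solution for $N+1$ instances, and let $v_i$ be the solution without $z_i$. A bad index has $v_i\ne v$. Then $v_i$ lies in the convex set $\mathcal S$ of points that have larger $s$ than $v$, or equal $s$ and smaller $\|D\|_F$.

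Suppose that $pf+2$ indices are bad. Together with $v$, their solutions form $pf+3$ points in $\mathbb R^{pf+1}$. By Radon's theorem, these points split into two groups whose convex hulls share a point $v^\circ$. One group omits $v$, so $v^\circ\in\mathcal S$. For each $i$, one group omits $v_i$, and all members of that group satisfy the constraints of $z_i$. So $v^\circ$ satisfies all the constraints, which contradicts the optimality of $v$. Thus at most $pf+1$ indices are bad, and Lemma 2 proves (a).

**Case 2: Rule B.**

*Step 1: the training instances.* The sets $Z(z_i)$ are compact because the rows of $P$ lie in $\mathcal B$. For the same reason, $Ph(x)=0$ wherever $\omega(x)=0$. So a map $DP$ is $\gamma'$-contractive on $z_i$ exactly when $\|y-Du\|^2\le1-\gamma'$ on $Z(z_i)$.

The vectors $u$ span $\mathbb R^n$. Indeed, if $b$ is orthogonal to all of them, then $P^\top b\in\mathcal B_0\cap\mathcal B_0^\perp$, so $b=0$.

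Contractivity of $\bar D$ gives $\|\bar Dh\|\le2\omega$, so the rows of $\bar D$ lie in $\mathcal B$. Therefore $\bar Dh=\bar DP^\top Ph$ on the set $\Omega$ of each training instance, and Lemma 3 applies with $G=\bar DP^\top$. With $k=2f/\theta$ it gives

$$W\le\frac{f+k}{\gamma}\le\frac{3f}{\theta\gamma},\qquad s=\frac kW\ge\frac{\gamma}{1+\theta/2}\ge\Big(1-\frac\theta2\Big)\gamma. \tag{13}$$

The constraints of (5) now prove the claim for the training instances.

*Step 2: exceptional indices.* Train on $N+1$ instances, and let $v$, $w_j$ and $(y_j,u_j)$ be as in Lemma 3. Partition the indices $j$ into sets $J_1,\dots,J_{N+1}$ such that $(y_j,u_j)\in Z(z_i)$ for $j\in J_i$. Define

$$W_i=\sum_{j\in J_i}w_j,\qquad\beta_i=\frac{W_i}{W},\qquad\tau_i=\sum_{j\in J_i}w_j\,u_j^\top Qu_j.$$

Then $\sum_i\beta_i=1$ and $\sum_i\tau_i=n\le f$. Also $\tau_i\le W_i$, because $u_j^\top Qu_j\le1$.

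Call $i$ *exceptional* if $\tau_i>1/2$, or $\beta_i>1/2$, or deleting $z_i$ changes $\mathcal B$ or $\mathcal B_0$. An intersection of subspaces of $\mathbb R^f$ is already the intersection of at most $f$ of them. So the last condition holds for at most $2f$ indices. In total, at most $2f+1+2f\le5f$ indices are exceptional.

*Step 3: the effect of one deletion.* Fix an index $i$ that is not exceptional. Deleting $z_i$ leaves $P$ unchanged. Let $v'$ be the solution without $z_i$, and define $\delta_i=\delta$, $\mu_l$ and $\nu$ as in Lemma 3(iii). We have $F(v')\le F(v)$, and $g_j(v')\le0$ for $j\notin J_i$. So (12) gives

$$\delta_i^2+\sum_l\psi(\mu_l)+k\psi(\nu)\le\sum_{j\in J_i}w_j\big(g_j(v')-g_j(v)\big). \tag{14}$$

Put $\Delta=D'-D$ and $r_j=y_j-Du_j$. Then

$$g_j(v')-g_j(v)=-2r_j^\top\Delta u_j+\|\Delta u_j\|^2+u_j^\top(Q'-Q)u_j+s(\nu-1).$$

We have $\|r_j\|\le1$, $\|\Delta u_j\|^2\le\delta_i^2\,u_j^\top Qu_j$ and $sW_i=k\beta_i$. By Cauchy–Schwarz, the right side of (14) is therefore at most

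$$2\delta_i\sqrt{W_i\tau_i}+\tau_i\delta_i^2+\tau_i(\mu_{\max}-1)+k\beta_i(\nu-1).$$

For $0\le a\le1/2$ and $\mu>0$,

$$a(\mu-1)-\psi(\mu)\le-a-\log(1-a)\le a^2,$$

since the left side is largest at $\mu=1/(1-a)$. Apply this to $(\tau_i,\mu_{\max})$ and to $(\beta_i,\nu)$, and use $\tau_i\le1/2$. We obtain

$$\tfrac12\delta_i^2\le2\delta_i\sqrt{W_i\tau_i}+\tau_i^2+k\beta_i^2\le\tfrac14\delta_i^2+5W_i\tau_i+k\beta_i^2.$$

Thus $\delta_i\le\sqrt{20W_i\tau_i}+2\sqrt k\,\beta_i$. Summing over the indices that are not exceptional, and using Cauchy–Schwarz again,

$$\sum_i\delta_i\le\sqrt{20Wf}+2\sqrt k. \tag{15}$$

*Step 4: counting.* The full solution $v$ is feasible on $Z(z_i)$. By (6) and (13), every $(y,u)\in Z(z_i)$ satisfies

$$\|y-D'u\|^2\le1-(1-\theta/2)\gamma+\delta_i^2.$$

So an index that is bad but not exceptional has $\delta_i^2>\theta\gamma/2$. By (13) and (15), the number of such indices is at most

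$$\frac{\sqrt{20Wf}+2\sqrt k}{\sqrt{\theta\gamma/2}}\le\frac{\sqrt{120}\,f}{\theta\gamma}+\frac{4\sqrt f}{\theta\sqrt\gamma}\le\frac{15f}{\theta\gamma}.$$

Adding the exceptional indices gives at most $20f\kappa/\theta$ bad indices. Lemma 2 proves (b). ∎

### A.3 Proof of Thm. 2

Both parts use one scheme. Let $b_1,b_2,\dots$ denote standard basis vectors, and split the features into blocks of sizes $p$ and $f-p$. For an integer $1\le q\le p$, consider the $L=(f-p)q$ *types* $(j,l)$ with $1\le j\le f-p$ and $1\le l\le q$. Draw independent uniform signs $\sigma_{jl}$. We construct one instance of each type, which depends on $\sigma$ only through its own sign.

Give each type probability $\pi=1/\max\{L,2N\}$. Put the remaining mass on the instance with $x_0=x_*=0$ and $h(x)=(x,0)$. This instance satisfies (7) for every $\hat D$ whose first block is $mI$.

The unseen instance has a type that is absent from the training set with probability

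$$L\pi(1-\pi)^N\ge\frac{L\pi}2=\frac12\min\Big\{1,\frac L{2N}\Big\}.$$

Conditional on all the drawn types, its sign is then uniform and independent of the training set. Suppose that the procedure fails with conditional probability at least $1/2$ in this situation. Averaging over $\sigma$ then gives a fixed $\sigma$ with failure probability at least

$$\frac14\min\Big\{1,\frac{fq}{4N}\Big\}, \tag{16}$$

where we used $L\ge fq/2$.

**Case 1: part (a).** Put

$$q=\min\Big\{\max\{p-1,1\},\ \Big\lceil\frac\kappa{2\theta}\Big\rceil-1\Big\},\qquad\alpha=\sqrt{\max\Big\{0,\gamma-\frac1{2q}\Big\}},\qquad\beta=\sqrt{1-\alpha^2}.$$

Since $\kappa/(2\theta)>1$, we have $1\le q<\kappa/(2\theta)$ and $q\ge\frac14\min\{p,\kappa/\theta\}$. It follows that $\alpha^2<(1-\theta)\gamma$ and $\beta^2\ge1/2$. Therefore

$$\rho:=\alpha^2+\beta^2/q\ge\gamma.$$

If $p\ge2$ then $q<p$, and if $p=1$ then $\alpha=0$. So the vectors

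$$y_{jl}=\alpha b_p+\beta\sigma_{jl}b_l,\qquad c_j=\alpha b_p+\frac\beta q\sum_{l=1}^q\sigma_{jl}b_l$$

satisfy $\|y_{jl}\|=1$ and $y_{jl}^\top c_j=\|c_j\|^2=\rho$.

Let $r=\eta$ if $\eta>0$, and $r=1$ otherwise. The instance of type $(j,l)$ has

$$x_*=0,\qquad x_0=ry_{jl},\qquad h(x_0)=(0,b_j),\qquad h(x)=(x,0)\ \text{ for }x\ne x_0.$$

Take $\hat D=m\,[\,I,\ rc_1/\rho,\ \dots,\ rc_{f-p}/\rho\,]$. Away from $x_0$ we have $\hat Dh(x)=mx$, so (7) holds. At $x_0$,

$$x_0^\top\hat Dh(x_0)=mr^2,\qquad\|\hat Dh(x_0)\|^2=\frac{m^2r^2}\rho\le m^2\kappa r^2=H+Mr^2.$$

Coordinate $l$ of $x_1$ equals $r\beta\sigma_{jl}-[D_1]_{l,p+j}$. If the type is absent from training, then $\sigma_{jl}[D_1]_{l,p+j}\le0$ with conditional probability at least $1/2$. In that event

$$\|e_1\|^2\ge r^2\beta^2>\big(1-(1-\theta)\gamma\big)\,\omega(x_0)^2.$$

Now (16) proves (a).

**Case 2: part (b).** Use the value of $q$ in the statement. Put $r=2\varepsilon$ and $\sigma_j=\sum_{l\le q}\sigma_{jl}b_l$. Let $\Pi_l=I-b_lb_l^\top$, and let $n_l(x)=\Pi_lx/\|\Pi_lx\|$, with $n_l(x)=0$ if $\Pi_lx=0$. The instance of type $(j,l)$ has

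$$x_0=0,\qquad x_*=r\sigma_{jl}b_l,\qquad h(x)=\big(x+r\sqrt{q-1}\;n_l(x),\ b_j\big).$$

Take $\hat D=m\,[\,I,\ -r\sigma_1,\ \dots,\ -r\sigma_{f-p}\,]$. Then

$$\hat Dh(x)=m(e+\xi),\qquad\xi=r\sqrt{q-1}\;n_l(x)-r\,\Pi_l\sigma_j.$$

We have $\Pi_le=\Pi_lx$ and $\|\Pi_l\sigma_j\|=\sqrt{q-1}$. Hence $e^\top\xi\ge0$ and $\|\xi\|\le2r\sqrt{q-1}$. So $e^\top\hat Dh\ge m\|e\|^2$, and

$$\|\hat Dh\|^2\le2m^2\|e\|^2+32m^2\varepsilon^2(q-1)\le M\|e\|^2+H.$$

Neither $x_0$ nor $h$ depends on $\sigma$. The two possible solutions are $4\varepsilon$ apart, so no estimate is within $\varepsilon$ of both. If the type is absent from training, the procedure therefore fails with conditional probability at least $1/2$. Now (16) proves (b). ∎

### A.4 Proof of Thm. 3

**Case 1: Alg. 1.** Suppose inductively that the training iterates lie in $\Omega$. Every stored pair then satisfies $\|y-\bar Du\|^2\le1-\gamma$ and $\|u\|\le U$. Lemma 3 with $G=\bar D$ and $k=4f$ gives

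$$s\ge\frac{4f\gamma}{f+4f+f}=\frac{2\gamma}3.$$

A pair that has been added passes the test from then on, so each while loop ends. When it ends, every current pair satisfies $\|y-Du\|^2\le1-\gamma/3$. This proves the contraction on the training set and keeps the iterates in $\Omega$.

We claim that each addition raises the optimal value of $F$ by at least $\gamma/12$. Let $v$ and $v'$ be the solutions before and after adding $(y,u)$. Since $v'$ satisfies the old constraints, (12) gives

$$F(v')-F(v)\ge\delta^2+\sum_l\psi(\mu_l)+4f\psi(\nu).$$

If some $\mu_l\le1/2$, the right side is at least $\psi(1/2)>1/12$. If $\nu\le3/4$, it is at least $4\psi(3/4)>1/12$. Otherwise $Q'^{-1}\preceq2Q^{-1}$ and $s'>3s/4$. Apply (6) at $v'$, with $D$ as the perturbed map. Since the added pair failed the test,

$$1-\frac s2<\|y-Du\|^2\le1-\frac{3s}4+2\delta^2.$$

Hence $\delta^2>s/8\ge\gamma/12$, which proves the claim.

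The initial solution is $(0,I/\lambda,1)$, with value $f\log\lambda+f$. The point $\big(\bar D,\ I/(\lambda+2\kappa U^2),\ \gamma/2\big)$ is always feasible, and its value is at most

$$f\log(\lambda+2\kappa U^2)+4f\log(2\kappa)+2f.$$

Dividing the difference of these two values by $\gamma/12$ bounds the number of additions by $K$.

**Case 2: the centroid variant.** Put $B=\sqrt{f/\lambda}$ and $\epsilon=1/(1+8\kappa BU)$. Let $\mathcal K_0$ be the Frobenius ball of radius $B$, which contains $\bar D$. For every $D\in(1-\epsilon)\bar D+\epsilon\mathcal K_0$ and every stored pair,

$$\|y-Du\|\le\sqrt{1-\gamma}+2\epsilon BU\le\sqrt{1-\gamma}+\gamma/4\le\sqrt{1-\gamma/2}.$$

So the set of admissible maps always has volume at least $\epsilon^{pf}\operatorname{vol}\mathcal K_0$.

Each added pair imposes a closed convex constraint that excludes the current centroid. Grünbaum's theorem [18] states that a closed half-space containing the centroid of a convex body contains at least a fraction $\exp(-1)$ of its volume. Each addition therefore multiplies the volume by at most $1-\exp(-1)<\exp(-1/3)$. Hence there are at most $3pf\log(1/\epsilon)$ additions. At the end of each while loop, all current pairs satisfy $\|y-Du\|^2\le1-\gamma/2$. This gives the contraction and keeps the iterates in $\Omega$.

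**Unseen instances.** Run either algorithm on $N+1$ instances. If $z_i$ never supplies a pair, deleting it changes no choice made in any while loop. The learned SUM is then unchanged, and it contracts on $z_i$ at every stage. So at most $K$ indices are bad, and Lemma 2 completes the proof. ∎

### A.5 Proof of Prop. 1

There is a nonempty perfect set of real numbers that are algebraically independent over $\mathbb Q$ [21]. After passing to a compact perfect subset and translating by a rational number, we obtain such a set $C\subset[1,2]$. Draw $c$ from a nonatomic Borel probability measure on $C$. Define

$$d(c_1,\dots,c_l)=\frac{\sum_ic_i}{\sum_ic_i^2},\qquad T_c=\big\{1-c\,d(c,c_2,\dots,c_l):\ l\ge2,\ c_2,\dots,c_l\in C\big\}.$$

The instance indexed by $c$ has $x_0=1$, $x_*=0$ and

$$h_c(x)=\big(cx,\ x\,\mathbf 1[x\in T_c]\big)^\top.$$

The set $\{(c,x):x\in T_c\}$ is $\sigma$-compact, so $h_c(x)$ is jointly measurable. Condition (7) holds with $\hat D=(1,0)$, $m=1$, $M=4$ and $H=0$.

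Almost surely the training indices $c_1,\dots,c_N$ and the unseen index $c$ are distinct. No set $T_{c'}$ contains $1$, so $h_{c'}(1)=(c',0)^\top$ for every $c'\in C$. The first entry of $D_1$ is therefore $d_1=d(c_1,\dots,c_N)$, and the instance $c'$ moves to $1-c'd_1$. For $N\ge2$ this number is nonzero for each of the $N+1$ instances, by algebraic independence.

Each training iterate $x_1^{(i)}$ lies in $T_{c_i}$, so its feature vector is $x_1^{(i)}(c_i,1)^\top$. These vectors span $\mathbb R^2$. The unique solution of (2) is thus $D_2=(0,1)$, and it gives zero training error.

Suppose that the unseen iterate $x_1$ lay in $T_c$. Then

$$d(c_1,\dots,c_N)=d(c,c_2',\dots,c_l')$$

for some $c_2',\dots,c_l'\in C$. By algebraic independence, this would be an identity of rational functions in the distinct numbers that occur. The left side is positive and does not involve the variable $c$, while the right side tends to zero as that variable tends to infinity. This is a contradiction. Hence $h_c(x_1)=(cx_1,0)^\top$ and $D_2h_c(x_1)=0$.

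Finally, $c$ is independent of $d_1$, so

$$\mathbb E\,x_1^2\ge\min_{a\in\mathbb R}\mathbb E(1-ac)^2=\frac{\operatorname{Var}(c)}{\mathbb E\,c^2}>0.\qquad∎$$
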